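Claude

*Autonomous unpublished manuscript*

*Article*

# Newtonian Property of Randomized Parallel Gradient Methods: A Sharp Doubly Logarithmic Bound on the Number of Rounds at Finite Word Length

**Abstract:** The conditioning of a strongly convex function on $\mathbb R^n$ with a Lipschitz gradient has an irreducible part $\chi$, which remains in the best linear coordinates, and a removable linear background $\kappa$. Newton's method is insensitive to the background. This work determines how many rounds of parallel gradient evaluations are needed to remove it when nothing is assumed about second derivatives. We prove that one random batch of $O(n)$ gradients reduces the background, with high probability, to its square root, up to a factor $O(\chi\ln(2\chi\kappa))$. We then prove that this rate is optimal. Fix $\chi>1$ and a relative accuracy $\varepsilon\le1/2$, and allow $N$ query points per round, with $N$ binary digits on each side of the point. If $N$ is a sufficiently large multiple of $n^2+\ln\kappa$ or larger, and $N\le\kappa\le\exp(2^n)$, then the least number of rounds for randomized methods is $\log_2(\ln\kappa/\ln N)+O(1)$. The lower bound holds for infinitely differentiable, almost quadratic functions. With unlimited word length, one randomized round removes the background. Deterministic methods, in sufficiently high dimension, need order $\sqrt\kappa$ rounds even with unlimited word length.

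**Keywords:** minimization; metric matrix; Newtonian property; parallel complexity; lower bounds

**MSC:** 90C53; 90C60; 68W10

## 1. Introduction

The problem under study is the unconstrained minimization of a strongly convex function $f$ on $\mathbb R^n$ with a Lipschitz gradient. Tovbis, Krutikov and Kazakovtsev [1] separate its conditioning into two parts. The irreducible part $\chi=L_V/\rho_V$ is the ratio of the Lipschitz and strong convexity constants in the best coordinates $\hat x=Vx$. The remainder is the *linear background*, which we measure by the condition number $\kappa$ of $V^TV$. In their terminology, a method has the *Newtonian property* if it removes the background without knowing $V$.

Newton's method with exact line search needs $O(\chi^2\ln(1/\varepsilon))$ iterations to reach relative accuracy $\varepsilon$, whatever the value of $\kappa$ [1]. The Newtonian property is established without second derivatives for a subgradient method with rank-two metric correction in [1], and for quasi-Newton methods in [2]. The estimate in [1] becomes informative after order $n\ln\kappa$ iterations, and a preliminary phase of the same order appears in the global analysis of BFGS [3]. Online scaling methods also approach the rate of the best fixed metric, through a sequential learning process [4].

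The factor $n$ is attributed in [1] to the difference in information between a gradient and a Hessian. This raises the question of whether $n$ gradients, or polynomially many, can replace a Hessian when they are evaluated simultaneously. For a quadratic function they can. Finite differences also work when the Hessian has a known modulus of continuity, and they have long been used in parallel quasi-Newton methods [5]. Under the assumptions of [1], however, differences along different directions may average different Hessians, however small the step.

The general theory of parallel convex minimization does not answer the question. In high dimension, parallel queries give little on general classes of functions [6–8], and the depth bounds of the known accelerations depend polynomially on the dimension [9,10]. These results do not use the presence of a good hidden metric.

Table 1 summarizes our answer. Its second row is the main result. To our knowledge, neither a doubly logarithmic upper bound nor the matching lower bound was known.

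**Table 1.** Rounds needed to halve the residual, for fixed $\chi>1$. The constants may depend on $\chi$.

| Methods | Restrictions | Rounds | Source |
|---|---|---|---|
| Randomized, $n+1$ real points per round | none | $O(1)$ | Theorem 1 |
| Randomized, $N$ points per round, word length $N$ | $C(n^2+\ln\kappa)\le N\le\kappa\le\exp(2^n)$ | $\log_2\dfrac{\ln\kappa}{\ln N}+O(1)$ | Theorems 3 and 4 |
| Deterministic, $N$ real points per round | $n\ge C\kappa^3\ln(\kappa N)$, $\kappa\ge C$ | $\Theta(\sqrt\kappa)$ | Theorem 5 and [11] |

The upper bound comes from dilating the space by the square root of the second moment matrix of random gradient differences. The form of this correction is not new. Square roots of gradient moments are used in AdaGrad [12], and essentially the same matrix equation appears in the preconditioner of Li [13] and in the batch-and-match method of variational inference [14]. Our contribution is a finite-sample, dimension-free proof that the correction converges doubly exponentially on non-quadratic functions (Theorem 2). The proof uses the small-ball method of Koltchinskii and Mendelson [15].

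The lower bound reveals one random direction per round, as in Nemirovski's construction [6]. There, the remaining directions are hidden by making the function locally independent of them. This is impossible here, because the Hessian at any one point describes the whole background. We hide the directions statistically, by a Gaussian perturbation acting on all scales.

Section 2 fixes the model and treats unlimited word length. Section 3 studies the correction of the metric matrix, and Section 4 its implementation. Sections 5 and 6 contain the lower bounds for randomized and deterministic methods. Conclusions are drawn in Section 7.

## 2. Newton's Method as a Standard for Parallel Gradient Methods

Write $g=\nabla f$, $f^*=\min f$ and $\|v\|_A^2=\langle Av,v\rangle$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. Unless stated otherwise, $c$ and $C$ denote positive absolute constants, which may change from line to line.

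**Condition 1.** *The function $f$ is differentiable, and for some positive definite matrix $Q$ and all $x,v\in\mathbb R^n$,*

$$\tfrac12\|v\|_Q^2\le f(x+v)-f(x)-\langle g(x),v\rangle\le\tfrac\chi2\|v\|_Q^2. \tag{1}$$

In the notation of [1], $Q=\rho_VV^TV$. Condition 1 implies [11]

$$\|v\|_Q^2\le\langle g(x+v)-g(x),v\rangle\le\chi\|v\|_Q^2,\qquad \|g(x+v)-g(x)\|_{Q^{-1}}\le\chi\|v\|_Q. \tag{2}$$

Let $\mathcal F(\kappa,\chi)$ consist of the functions that satisfy Condition 1 with $I\preceq Q\preceq\kappa I$ and are normalized by $\|g(0)\|=1$. For these functions,

$$1/(2\chi\kappa)\le f(0)-f^*\le1/2. \tag{3}$$

A point $\hat x$ is an *$\varepsilon$-solution* if $f(\hat x)-f^*\le\varepsilon(f(0)-f^*)$.

A method knows $n,\kappa,\chi$, but not $Q$. In each *round*, it chooses a batch of points as a measurable function of the earlier answers and a random seed. It receives the exact values and gradients at these points. After the last round, it outputs any point $\hat x$. Its internal computations are unrestricted.

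The method is *$N$-bounded* if every batch consists of at most $N$ points of the grid

$$\mathcal G_N=\big(2^{-N}\mathbb Z\cap[-2^N,2^N]\big)^n.$$

A Hessian of $f$, where it exists, lies between $Q$ and $\chi Q$. We therefore regard the background as removed once a matrix $A$ is known with

$$\tfrac12Q\preceq A\preceq2\chi Q. \tag{4}$$

In the norm $\|\cdot\|_A$, the strong convexity and Lipschitz constants are then $1/(2\chi)$ and $2\chi$. Nesterov's method

$$x_{t+1}=w_t-\frac{A^{-1}g(w_t)}{2\chi},\qquad w_{t+1}=x_{t+1}+\frac{2\chi-1}{2\chi+1}(x_{t+1}-x_t),\qquad x_0=w_0=0, \tag{5}$$

satisfies [11, Section 2.2]

$$f(x_t)-f^*\le2e^{-t/(2\chi)}(f(0)-f^*). \tag{6}$$

With unlimited word length, one round gives (4) if the difference step is chosen at random from a very wide range. The argument is a form of Dorronsoro's quantitative differentiation [16].

**Theorem 1.** *Let $f\in\mathcal F(\kappa,\chi)$, and let $S\ge Cn^6\chi^2\kappa^2$ be an integer. Choose $x$ uniformly in $[0,1]^n$ and, independently, $h$ uniformly in $\{2^{-s}/n:0\le s<S\}$. Let $H$ have the columns $(g(x+he_l)-g(x))/h$. Then $A=(H+H^T)/2$ satisfies (4) with probability at least $0.9$.*

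**Proof of Theorem 1.** The map $g$ is Lipschitz with constant $L=\chi\kappa$. Put $\Omega=[0,1+1/n]^n$ and

$$G(x)=\max\{0,\,1-n\operatorname{dist}(x,\Omega)\}\,(g(x)-g(0)).$$

The support of $G$ has volume at most $e^3$, and $\|DG\|\le4Ln^{3/2}$ almost everywhere. Hence $\int\|DG\|_F^2\le CL^2n^4$.

Let $\bar H$ be the average of $DG$ over the cube $x+[0,h]^n\subset\Omega$. By (2), $Q\preceq\bar H\preceq\chi Q$. As functions of $x$, the $l$-th columns of $H$ and $\bar H$ are obtained from $G$ by the Fourier multipliers

$$\frac{e^{ih\omega_l}-1}{h}\qquad\text{and}\qquad i\omega_l\prod_{j=1}^n\frac{e^{ih\omega_j}-1}{ih\omega_j}.$$

Both have modulus at most $2/h$, and both are within $\sqrt n\,h\|\omega\|^2$ of $i\omega_l$. Their difference is therefore at most

$$4\sqrt n\,\|\omega\|\min\{h\|\omega\|,(h\|\omega\|)^{-1}\}.$$

The squares of these bounds, summed over $l$ and over the dyadic values of $h$, give at most $Cn^2\|\omega\|^2$. Plancherel's theorem yields $\mathbb E\|H-\bar H\|_F^2\le CL^2n^6/S$. By Markov's inequality, $\|H-\bar H\|\le1/2$ with probability at least $0.9$. Since $Q\succeq I$, this gives (4). □

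Theorem 1 uses a number of digits that is polynomial in $\kappa$. The method of the next section needs only a logarithmic number.

## 3. Square-Root Correction of the Metric Matrix

For a positive definite matrix $A$, put $\hat Q=A^{-1/2}QA^{-1/2}$. Let $\mu$ and $\lambda$ be the smallest and largest eigenvalues of $\hat Q$. The background that remains in the metric $A$ is $\kappa(A)=\lambda/\mu$.

---

**Algorithm 1.** One round of metric correction

1. Take a matrix $A\succ0$, any point $x$, any step $h>0$ and a sample size $m$. Draw independent standard Gaussian vectors $z_1,\dots,z_m$.
2. Using $2m$ simultaneous gradient evaluations, compute $y_i=y(z_i)$, where
$$y(z)=A^{-1/2}\,\frac{g(x+hA^{-1/2}z)-g(x-hA^{-1/2}z)}{2h}.$$
3. Return
$$A_+=A^{1/2}BA^{1/2},\qquad B=\Big(\frac1m\sum_{i=1}^my_iy_i^T\Big)^{1/2}.$$

---

The algorithm uses neither $\kappa$ nor $\chi$, and the step $h$ need not be small. To cover rounding, we allow arbitrary errors, possibly dependent on the sample, subject to

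$$\|y_i-y(z_i)\|\le\mu/16. \tag{7}$$

The map $y$ is odd and satisfies (2) with $\hat Q$ in place of $Q$. In particular, $F(z)=\hat Q^{-1/2}y(z)$ is odd and Lipschitz with constant $K=\chi\sqrt\lambda$.

We use three standard facts.

- A centered $K$-Lipschitz function of a standard Gaussian vector exceeds $Kt$ with probability at most $e^{-t^2/2}$ [17].
- The unit sphere of $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points. The norm of a matrix is at most twice the maximum of its bilinear form on two such nets [18].
- For $m\ge Cn$ independent samples from any distribution on $\mathbb R^n$, with probability at least $1-e^{-cm}$, the frequency of every half-space is within $0.15$ of its probability. This is the Vapnik–Chervonenkis inequality [19].

**Lemma 1.** *Let Condition 1 hold and $m\ge Cn$. With probability at least $1-e^{-cm}$, for all errors satisfying (7) and all $v\in\mathbb R^n$,*

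$$\|v\|_{\hat Q}^2\le16\,\|Bv\|\,\|v\|,\qquad \|Bv\|\le9\chi\sqrt\lambda\,\|v\|_{\hat Q}. \tag{8}$$

**Proof of Lemma 1.** By homogeneity, take $\|v\|=1$, and write $q=\|v\|_{\hat Q}^2$. Note that $\|Bv\|^2=\frac1m\sum_i\langle y_i,v\rangle^2$. Suppose first that there are no errors.

Fix the component $z'$ of $z$ orthogonal to $v$. By (2), the function $t\mapsto\langle y(z'+tv),v\rangle$ increases with slope at least $q$. Its modulus is thus below $q/4$ only on an interval of length at most $1/2$, whose Gaussian measure is less than $0.2$. Since $y$ is odd,

$$\mathbb P\{\langle y(z),v\rangle\ge q/4\}\ge0.4.$$

On the Vapnik–Chervonenkis event, simultaneously for all $v$, at least $m/4$ samples lie in this half-space. Hence $\|Bv\|\ge q/8$.

For unit vectors $u\in\mathbb R^n$ and $w\in\mathbb R^m$, the sum $\sum_iw_i\langle u,F(z_i)\rangle$ is a centered $K$-Lipschitz function of $(z_1,\dots,z_m)$. It exceeds $4K\sqrt m$ with probability at most $e^{-8m}$. By a union bound over two nets, the matrix with columns $F(z_i)$ has norm at most $8K\sqrt m$, except with probability $9^{n+m}e^{-8m}\le e^{-3m}$. Hence $\|Bv\|\le8\chi\sqrt{\lambda q}$.

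Errors satisfying (7) change $\|Bv\|$ by at most $\mu/16\le q/16$. Since $q\le\lambda$, both inequalities (8) follow. □

**Theorem 2.** *Let Condition 1 hold, let $m\ge Cn$, and let the errors satisfy (7).*

*(1) With probability at least $1-e^{-cm}$, one round of Algorithm 1 gives*

$$\frac{Q}{32\log_2(288\chi\kappa(A))}\preceq A_+\preceq9\chi\sqrt{\kappa(A)}\;Q. \tag{9}$$

*(2) With probability at least $1-ke^{-cm}$, the matrix $A_k$ obtained from any $A_0\succ0$ in $k$ rounds satisfies*

$$\kappa(A_k)\le C\chi^2W_k\ln^2(2\chi W_k),\qquad W_k=\kappa(A_0)^{2^{-k}}. \tag{10}$$

**Proof of Theorem 2.** The second inequality in (8) states that $B^2\preceq81\chi^2\lambda\hat Q$. The square root is operator monotone, so

$$B\preceq9\chi\sqrt\lambda\,\hat Q^{1/2}\preceq9\chi\sqrt{\lambda/\mu}\;\hat Q.$$

By (8), the spectrum of $B$ lies in $[\mu/16,\,9\chi\lambda]$. Cover this segment by $\ell\le\log_2(288\chi\kappa(A))$ disjoint intervals of the form $[b,2b)$. Decompose $v=v_1+\dots+v_\ell$ along the corresponding spectral subspaces of $B$. For each component, the first inequality in (8) gives

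$$\|v_j\|_{\hat Q}^2\le32b\|v_j\|^2\le32\|v_j\|_B^2.$$

Therefore,

$$\|v\|_{\hat Q}^2\le\ell\sum_j\|v_j\|_{\hat Q}^2\le32\,\ell\,\|v\|_B^2.$$

Multiplying the two resulting matrix inequalities by $A^{1/2}$ on both sides proves (9).

For part (2), put $a=288\chi$ and $t_k=\log_2(a\kappa(A_k))\ge8$. If (9) holds in every round, then

$$t_{k+1}\le\tfrac12t_k+\log_2t_k+\tfrac32\log_2a.$$

The function $\Phi(t)=t-2\log_2t$ is increasing for $t\ge8$, and the right-hand side above is at least $t_k/2$. Applying $\Phi$ gives

$$\Phi(t_{k+1})\le\tfrac12\Phi(t_k)+\tfrac32\log_2a+2.$$

It follows that $\Phi(t_k)\le\log_2(16a^3W_k)$, that is, $\kappa(A_k)\le16a^2W_kt_k^2$. Finally, $t\le4\Phi(t)$ for $t\ge8$, so $t_k\le4\log_2(16a^3W_k)$. This proves (10). □

In particular, if $\kappa(A_0)\le\kappa$ and $\kappa\ge4$, then $\lceil\log_2\log_2\kappa\rceil$ rounds leave a background of $O(\chi^2\ln^2(2\chi))$, with the probability given in part (2). Neither the number of rounds nor the remaining background depends on the dimension.

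## 4. Implementation with Finite Word Length

A larger batch can remove a moderate background in one round.

**Lemma 2.** *Let Condition 1 and (7) hold, and let $m\ge Cn\chi^2\kappa(A)$. In Step 3 of Algorithm 1, replace $B$ by the symmetric part of $\frac1m\sum_iy_iz_i^T$. Then $A_+$ satisfies (4) with probability at least $1-\exp(-cm/(\chi^2\kappa(A)))$.*

**Proof of Lemma 2.** Put $H=\frac1m\sum_iy(z_i)z_i^T$ and $\bar H=\mathbb EH$. Take a unit vector $v$, and let $q=\|v\|_{\hat Q}^2$. The function $t\mapsto\langle y(z'+tv),v\rangle$ has slopes in $[q,\chi q]$. Gaussian integration by parts in $t$ gives $q\le\langle\bar Hv,v\rangle\le\chi q$.

For unit vectors $u,w$, the product $\langle u,F(z)\rangle\langle w,z\rangle$ of two sub-Gaussian variables has sub-exponential norm at most $CK$. By Bernstein's inequality [18], its sample mean deviates from its expectation by more than $\sqrt\mu/8$ with probability at most $2\exp(-cm\mu/K^2)$. A union bound over two nets gives

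$$\|\hat Q^{-1/2}(H-\bar H)\|\le\sqrt\mu/4$$

with a probability of the stated form. On this event, $|\langle(H-\bar H)v,v\rangle|\le q/4$.

The matrix with columns $z_i$ has norm at most $3\sqrt m$, except with probability $e^{-m/2}$ [18]. The errors (7) then change the quadratic form by at most $3\mu/16<q/4$. Hence $\hat Q/2\preceq B\preceq(\chi+1/2)\hat Q$. □

---

**Algorithm 2.** Minimization algorithm (every query is replaced by a nearest point of $\mathcal G_N$)

1. Set $A_0=I$, $x=0$, $h=1$, $m=\lfloor N/2\rfloor$ and $k=\lceil\log_2(\ln\kappa/\ln N)\rceil+2$.
2. Perform $k$ rounds of Algorithm 1.
3. Perform one round modified as in Lemma 2, and call the result $A$.
4. Perform $t=\lceil2\chi\ln(4/\varepsilon)\rceil$ iterations of (5), and output $x_t$.

If a metric matrix is not positive definite, stop and output $0$.

---

**Theorem 3.** *Let $0<\varepsilon\le1/2$ and $\kappa\ge N\ge C(n^2\chi^8+\chi\ln(\kappa/\varepsilon))$. For every $f\in\mathcal F(\kappa,\chi)$, the $N$-bounded Algorithm 2 finds an $\varepsilon$-solution with probability at least $0.9$. Its number of rounds is at most*

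$$\log_2\frac{\ln\kappa}{\ln N}+2\chi\ln\frac4\varepsilon+5. \tag{11}$$

**Proof of Theorem 3.** The number of rounds is $k+1+t$, which gives (11). Except with probability $0.01$, all the Gaussian vectors drawn have norm at most $N$.

We verify (7) by induction over the rounds. If (9) has held in the preceding rounds, then (9) and (10) bound both $\lambda$ and $1/\mu$ for the current matrix by $(2\chi\kappa)^C$. The same bounds hold for $A_0=I$. Moreover, $A\succeq Q/\lambda\succeq I/\lambda$, so $\|A^{-1/2}\|\le\sqrt\lambda$.

The query points thus have norm at most $N\sqrt\lambda\le2^N$. Rounding them changes each gradient by at most $\chi\kappa\sqrt n\,2^{-N}$, and each $y_i$ by at most

$$\sqrt\lambda\,\chi\kappa\sqrt n\,2^{-N}\le\mu/16.$$

The last inequality follows from the lower bound on $N$. Hence (7) holds in Steps 2 and 3.

The choice of $k$ gives $W_k\le N^{1/4}$. Since $n\chi^4\le\sqrt N$, estimate (10) implies

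$$\frac{m}{\chi^2\kappa(A_k)}\ge\frac{c\,n\,N^{1/4}}{\ln^2N}.$$

Lemma 2 therefore applies. As $k\le N$, the total probability that (4) fails is below $0.1$ when the constant in the theorem is large enough.

With exact query points, Step 4 would give an $\varepsilon/2$-solution by (6). Its points would stay in a ball of absolute radius, by (1), (3) and (6). The gradient step in (5) is nonexpansive in $\|\cdot\|_A$, and the extrapolation multiplies an existing perturbation by at most $3$. Rounding therefore moves $x_t$ by at most $3^t\kappa\sqrt n\,2^{-N}$ in this norm. By the lower bound on $N$, the resulting change in $f$ is less than $\varepsilon/(4\chi\kappa)$. In view of (3), the output is an $\varepsilon$-solution. □

## 5. On the Least Number of Rounds for Randomized Methods

The following theorem shows that the first term of (11) cannot be improved, even by a constant factor.

**Theorem 4.** *There is an absolute constant $N_0$ with the following property. Let $N\ge\max\{n,N_0\}$, and let the integer $R$ satisfy*

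$$0\le R\le\min\Big\{n-2,\ \log_2\frac{\ln\kappa}{\ln N}-7\Big\}.$$

*For every $N$-bounded randomized method with $R$ rounds, there is an infinitely differentiable $f\in\mathcal F(\kappa,1+3/N)$ on which the method finds a $(1-1/N)$-solution with probability at most $4/N$.*

The square root arises for the following reason. Suppose that the curvature is $\Lambda^2$ in a direction $a$ and at least $1$ in all others. Condition 1 then permits mixed second derivatives of order $\Lambda$ between $a$ and every other direction. If these derivatives oscillate at random, they conceal all curvature much smaller than $\Lambda$ until the method has learned $a$.

Throughout this section, $N\ge\max\{n,N_0\}$ and $\theta=N^{-7}$. For a unit vector $a$, call a finite set $X$ *$a$-separated* if

$$|\langle a,x-x'\rangle|\ge\theta\|x-x'\|\qquad\text{for all }x,x'\in X.$$

If $a$ is uniform on the sphere, a fixed pair violates this inequality with probability at most $\theta\sqrt n$. Thus, for a fixed set of at most $N^2$ points,

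$$\mathbb P\{X\text{ is not }a\text{-separated}\}\le N^{-2}. \tag{12}$$

Fix a smooth function $\psi$ with compact support in $(-1,1)$ and $\sum_{k\in\mathbb Z}\psi(t-k)=1$. Fix also a smooth $8$-periodic function $\sigma_0$ with derivative $1$ on $[0,6]$, and put $\sigma_1(t)=\sigma_0(t-4)$. On every interval of length $2$, one of $\sigma_0,\sigma_1$ has derivative identically $1$.

Let $\mathcal D(a,\Lambda)$ be the finite family of functions

$$\phi(x)=r^2\Lambda^2\,\psi\Big(\frac{\langle a,x\rangle}{r}-k\Big)\,\omega\Big(\frac{x}{r\Lambda}\Big). \tag{13}$$

Here $r=2^s$, and $s,k$ are integers with $|s|\le2N$ and $0<|k|\le2^{5N}$. The factor $\omega$ is either the constant $1$, or one of $\sigma_0,\sigma_1$ applied to one coordinate. Since $k\ne0$, each $\phi$ vanishes near the hyperplane $a^\perp$.

Differentiation gives

$$|\langle\nabla^2\phi(x)v,v\rangle|\le C\big(\Lambda^2\langle a,v\rangle^2+\|v\|^2\big). \tag{14}$$

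Each point belongs to the supports of at most $2(2n+1)(4N+1)\le30N^2$ members of the family.

On separated sets, this family reproduces any function of small curvature with small coefficients. The proof is a telescoping argument in the manner of Whitney [20].

**Lemma 3.** *Let $\Lambda\ge N^{10}$, and let $X\subset\mathcal G_N$ be an $a$-separated set of at most $N^2$ points that contains $0$. Let $p\in C^2(\mathbb R^n)$ satisfy $p(0)=0$, $\nabla p(0)=0$ and $\|\nabla^2p\|\le L$. Then there is a coefficient vector $u$ with $\|u\|\le N^{13}L/\Lambda$ such that $\sum_{\phi\in\mathcal D(a,\Lambda)}u_\phi\phi$ has the same values and gradients as $p$ on $X$.*

**Proof of Lemma 3.** For each scale $r$, join $x,x'\in X$ if $|\langle a,x-x'\rangle|<2r$. Call the connected components *clusters*. At the smallest scale they are single points, because $\theta2^{-N}\ge2^{1-2N}$. At the largest scale there is one cluster. Below the largest scale, each cluster $Y$ of scale $r$ lies in a *parent* $Y'$ of scale $2r$. By separation, the Euclidean diameter of $Y'$ is at most

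$$D=4rN^2/\theta=4N^9r\le r\Lambda.$$

Choose a representative $x_Y$ in each cluster, taking $0$ whenever the cluster contains it. Let $P_Y$ be the first-order Taylor polynomial of $p$ at $x_Y$. Put $\ell_Y=P_Y-P_{Y'}$. Then $\ell_Y=0$ if $0\in Y$, and in general

$$\|\nabla\ell_Y\|\le LD,\qquad|\ell_Y(x_Y)|\le LD^2.$$

The polynomial of the largest cluster is zero. Hence, for each $x\in X$, the functions $\ell_Y$ of the clusters containing $x$ sum to the Taylor polynomial of $p$ at $x$.

It remains to localize each $\ell_Y$ with $0\notin Y$. Since $D\le r\Lambda$, each coordinate of $x/(r\Lambda)$ stays in an interval of length $2$ when $x$ is near $Y$. For the $l$-th coordinate, choose a function $\sigma_{(l)}\in\{\sigma_0,\sigma_1\}$ with derivative $1$ on that interval. Near $Y$,

$$\ell_Y(x)=r^2\Lambda^2\Big[c_0+\sum_{l=1}^nc_l\,\sigma_{(l)}\Big(\frac{x_l}{r\Lambda}\Big)\Big],\qquad c_l=\frac{\partial_l\ell_Y}{r\Lambda}. \tag{15}$$

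Here $|c_l|\le4N^9L/\Lambda$, and evaluation at $x_Y$ gives $|c_0|\le CN^{10}L/\Lambda$.

Multiply the right-hand side of (15) by $\sum_k\psi(\langle a,x\rangle/r-k)$, where $k$ runs over the integers with $|\langle a,x'\rangle/r-k|<1$ for some $x'\in Y$. This factor equals $1$ near each point of $Y$ and $0$ near every other point of $X$. Different clusters of the same scale use disjoint sets of indices. In particular, $k=0$ is not used, because $0\notin Y$. The product is thus a combination of functions (13).

The sum of these products over all scales and clusters interpolates $p$. It has at most $2N^2(n+1)(4N+1)\le20N^4$ nonzero coefficients. Therefore $\|u\|\le CN^{12}L/\Lambda\le N^{13}L/\Lambda$. □

The interpolating coefficients depend on the queries, which in turn depend on earlier answers. The next lemma handles this dependence. It is an adaptive form of the classical bound for a shifted Gaussian measure.

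**Lemma 4.** *Let $\zeta$ be a standard Gaussian vector. A procedure makes a bounded number of observations. Before observation $t$, it chooses a vector $c_t$ and a number $b_t$ as functions of the earlier observations. It observes $\langle c_t,\zeta\rangle$ in one experiment and $\langle c_t,\zeta\rangle+b_t$ in another. Suppose that for every sequence of choices it can make, there is a vector $u$ with $\|u\|\le\eta$ and $b_t=\langle c_t,u\rangle$ for all $t$. Then the total variation distance between the two laws of the observations is at most $\eta/2$.*

**Proof of Lemma 4.** If $c_t$ is a linear combination of the earlier vectors, then $b_t$ is the same combination of the earlier numbers. The observation is then the same function of the past in both experiments, and can be discarded.

Otherwise, let $e_t=\sum_{i\le t}\alpha_ic_i$ be the next Gram–Schmidt unit vector. Replace observation $t$ by the same combination of observations, which is an invertible change. The new observation is $\langle e_t,\zeta\rangle$ in the first experiment and $\langle e_t,\zeta\rangle+\beta_t$ in the second, where

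$$\beta_t=\sum_{i\le t}\alpha_ib_i=\langle e_t,u\rangle.$$

Both $e_t$ and $\beta_t$ are determined by the past, and $\langle e_t,\zeta\rangle$ is conditionally standard normal. By the chain rule and Bessel's inequality, the Kullback–Leibler divergence is $\frac12\mathbb E\sum_t\beta_t^2\le\eta^2/2$. Pinsker's inequality completes the proof. □

**Proof of Theorem 4.** *Construction.* Put $J=R+1\le n-1$, and define

$$\Lambda_{J+1}=1,\qquad\Lambda_j=N^{22}\Lambda_{j+1}^2,\quad j=J,\dots,1.$$

Let $a_1,\dots,a_J$ be independent uniform unit vectors. With independent standard normal coefficients $\zeta_{j,\phi}$, put

$$\xi_j=N^{-6}\sum_{\phi\in\mathcal D(a_j,\Lambda_j)}\zeta_{j,\phi}\,\phi,$$

$$f_j(x)=\|x\|^2-\langle e_1,x\rangle+\sum_{i=1}^j\Big(\tfrac12\Lambda_i^2\langle a_i,x\rangle^2+\xi_i(x)\Big),\qquad f=f_J.$$

There are at most $2^{6N}$ coefficients. The event $\mathcal B$ that they all have modulus at most $N$ has probability at least $1-N^{-2}$. Whenever the coefficients of $\xi_j$ obey this bound, (14) gives

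$$|\langle\nabla^2\xi_j(x)v,v\rangle|\le N^{-2}\big(\Lambda_j^2\langle a_j,v\rangle^2+\|v\|^2\big). \tag{16}$$

Let $Q_0=2I+\sum_j\Lambda_j^2a_ja_j^T$. On $\mathcal B$, summing (16) gives

$$(1-1/N)Q_0\preceq\nabla^2f\preceq(1+1/N)Q_0. \tag{17}$$

Since $\Lambda_1^2=N^{44(2^J-1)}$, we have $\|Q_0\|\le N^{44\cdot2^J}\le\kappa$. Also, $f(0)=0$ and $\nabla f(0)=-e_1$. Thus $f\in\mathcal F(\kappa,1+3/N)$ on $\mathcal B$, with $Q=(1-1/N)Q_0$.

*One direction per round.* Fix the seed of the method. For $1\le j\le R$, let $X_j$ consist of $0$ and all queries of rounds $1,\dots,j$. Put $X_J=\{0,\hat x\}$. Let $E_j$ be the event that $X_j$ is $a_j$-separated. By (12), $\mathbb P(E_1^c)\le N^{-2}$. We claim that, in the run on $f$,

$$\mathbb P(E_j\cap E_{j+1}^c)\le3N^{-2},\qquad1\le j\le R. \tag{18}$$

Consider the first $j$ rounds, and stop before answering a batch that would make the accumulated queries, together with $0$, fail to be $a_j$-separated. Condition on all the directions and on all the coefficients except those of $\xi_j$. Given these data, the stopped record of answers determines whether $E_j\cap E_{j+1}^c$ occurs.

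Except with probability $N^{-2}$, the conditioned coefficients have modulus at most $N$. The function $p=f-f_j$ is then fixed and, by (16), satisfies the assumptions of Lemma 3 with $L=2N\Lambda_{j+1}^2$.

In the run on $f_j$, each observed value or partial derivative is a known number plus a linear functional of the Gaussian vector $(\zeta_{j,\phi})_\phi$. In the run on $f$, the corresponding value or derivative of $p$ is added. The stopping rule ensures that Lemma 3 applies to every set of answered points. Taking the factor $N^{-6}$ into account, Lemma 4 applies with

$$\eta=N^6\cdot N^{13}\cdot2N\Lambda_{j+1}^2/\Lambda_j=2N^{-2}.$$

The stopped records on $f$ and $f_j$ are therefore at total variation distance at most $N^{-2}$.

The entire run on $f_j$ is independent of $a_{j+1}$. In that run, $E_{j+1}^c$ has probability at most $N^{-2}$ by (12). Adding the three errors proves (18). Consequently,

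$$\mathbb P(E_J^c)\le(3R+1)N^{-2}.$$

*The output.* On $\mathcal B\cap E_J$, inequality (17) gives

$$f(\hat x)\ge\tfrac14\Lambda_J^2\theta^2\|\hat x\|^2-\|\hat x\|\ge-(\Lambda_J\theta)^{-2}=-N^{-30}.$$

Choose a uniform unit vector $v$ orthogonal to $a_1,\dots,a_J$. By rotational invariance, its unconditional law is uniform on the sphere. Hence $|\langle e_1,v\rangle|\ge\theta$, except with probability $N^{-2}$. All the perturbations vanish on the line spanned by $v$, so

$$f^*\le\min_t\big(t^2-t\langle e_1,v\rangle\big)\le-N^{-14}/4.$$

On these events, $\hat x$ removes at most a fraction $4N^{-16}<1/N$ of the initial residual.

Thus $\mathcal B$ and success occur together with probability at most $(3R+2)N^{-2}\le3/N$. Average over the seed and condition on $\mathcal B$. Some function in the class then has success probability at most $4/N$. □

By (17), a single Newton step reduces the residual of these functions by a factor $O(N^{-2})$. The difficulty comes entirely from having gradients in place of a Hessian.

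**Corollary 1.** *Fix $\chi>1$ and $0<\varepsilon\le1/2$. There is a constant $C_{\chi,\varepsilon}$ such that, for*

$$C_{\chi,\varepsilon}(n^2+\ln\kappa)\le N\le\kappa\le\exp(2^n),$$

*the least number $R^*$ of rounds in which an $N$-bounded randomized method finds an $\varepsilon$-solution with probability at least $2/3$ on every $f\in\mathcal F(\kappa,\chi)$ satisfies*

$$-7\le R^*-\log_2\frac{\ln\kappa}{\ln N}\le2\chi\ln\frac4\varepsilon+5.$$

**Proof of Corollary 1.** The upper bound is Theorem 3. For a large enough constant, $N\ge\max\{n,N_0\}$, $1+3/N\le\chi$ and $4/N<2/3$. The bound $\ln\kappa\le2^n$ makes the restriction $R\le n-2$ in Theorem 4 redundant. That theorem gives the lower bound. □

## 6. Limitations of Deterministic Methods

Randomization is essential in Theorems 1 and 3. In high dimension, a small instability of the second derivatives removes the advantage of parallel evaluations for deterministic methods.

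We use Wells' extension theorem [21]. Numbers $p(x)$ and vectors $G(x)$ given on a finite set are the values and gradients of a function on $\mathbb R^n$ with an $M$-Lipschitz gradient if, for all pairs $x,x'$,

$$p(x')-p(x)-\tfrac12\langle G(x)+G(x'),x'-x\rangle\le\frac M4\|x'-x\|^2-\frac{\|G(x')-G(x)\|^2}{4M}. \tag{19}$$

For data taken from a quadratic function, the left-hand side vanishes. It then suffices that $G$ be $M$-Lipschitz on the finite set.

**Theorem 5.** *Let $0<\delta\le1$, $0\le R\le\sqrt\kappa/7-2$ and $n\ge\delta^{-2}\kappa^3\ln(\kappa N)$. For every deterministic method with $R$ rounds of at most $N$ arbitrary real points each, there is an $f\in\mathcal F(\kappa,1+\delta)$ on which the output is not a $1/2$-solution.*

**Proof of Theorem 5.** We build the classical chain quadratic [11] one link at a time, correcting each link so that the earlier answers are preserved. Put

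$$\gamma=\kappa/5,\qquad\vartheta=\sqrt{8\ln(\kappa N)/n},\qquad t_j(x)=\langle a_j,x\rangle.$$

Start with any unit vector $a_1$, the set $X_0=\{0\}$ and the function $f_0=\|x\|^2-t_1$.

For $j=1,\dots,R+1$, the answers already given determine the queries of round $j$, or the output $\hat x$ if $j=R+1$. Add these points to $X_{j-1}$ to obtain $X_j$. Choose a unit vector $a_{j+1}$ orthogonal to $a_1,\dots,a_j$, and also to $\hat x$ if $j=R+1$, such that

$$|\langle a_{j+1},x-x'\rangle|\le\vartheta\|x-x'\|\qquad\text{for all }x,x'\in X_j.$$

Such a vector exists. The admissible subspace has dimension at least $n/2$, so a uniform unit vector in it violates the inequality for a given pair with probability at most $2e^{-n\vartheta^2/4}=2(\kappa N)^{-2}$. There are fewer than $(\kappa N)^2/2$ pairs.

Let $p_j=\frac\gamma2(t_j-t_{j+1})^2$. Both $a_j$ and $a_{j+1}$ satisfy the displayed inequality on $X_{j-1}$, so $\nabla p_j$ is $3\gamma\vartheta$-Lipschitz on that set. By (19), there is a function $r_j$ with a $3\gamma\vartheta$-Lipschitz gradient that has the same values and gradients as $p_j$ on $X_{j-1}$. Put

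$$f_j=f_{j-1}+p_j-r_j,$$

and, if $j\le R$, answer round $j$ with $f_j$. The final function $f=f_{R+1}$ agrees with all the answers. Moreover, $f(0)=0$ and $\nabla f(0)=-a_1$.

Let $Q_0$ be the Hessian of $\|x\|^2+\sum_jp_j$. Then $2I\preceq Q_0\preceq(2+4\gamma)I\preceq\kappa I$. By the assumption on $n$, the gradient of $\sum_jr_j$ has Lipschitz constant at most

$$3(R+1)\gamma\vartheta\le\tfrac3{35}\kappa^{3/2}\vartheta\le\tfrac23\delta.$$

With $d=\delta/3$, Condition 1 therefore holds for $Q=(1-d)Q_0$ and $\chi=(1+d)/(1-d)\le1+\delta$. Thus $f\in\mathcal F(\kappa,1+\delta)$.

Since $t_{R+2}(\hat x)=0$, the Cauchy–Schwarz inequality gives $\|\hat x\|_{Q_0}^2\ge\gamma\,t_1(\hat x)^2/(R+1)$. Hence

$$f(\hat x)\ge-\frac{R+1}{2(1-d)\gamma}.$$

On the line $x=\alpha(a_1+\dots+a_{R+2})$, all the $p_j$ vanish, so

$$f^*\le\min_\alpha\big((1+d)(R+2)\alpha^2-\alpha\big)=-\frac1{4(1+d)(R+2)}.$$

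The fraction of the residual removed by $\hat x$ is at most

$$\frac{4(R+2)^2}{\gamma}\le\frac{20}{49}<\frac12.$$

□

For fixed $\chi$, Nesterov's method in the Euclidean metric halves the residual with $O(\sqrt\kappa)$ consecutive gradients [11]. The order in Theorem 5 is therefore exact.

## 7. Conclusions

This work measures the cost of the Newtonian property in rounds of gradient evaluations. Under the assumptions of [1], one random batch of $O(n)$ gradients reduces the linear background to its square root, up to a factor $O(\chi\ln(2\chi\kappa))$. Repeating the correction removes the background in a doubly logarithmic number of rounds.

For fixed irreducible conditioning and accuracy, and in the parameter range of Corollary 1, the number of rounds of Algorithm 2 is optimal up to an additive constant. Unlimited word length reduces the cost of removing the background to one randomized round. In the dimensions covered by Theorem 5, deterministic methods gain no more than a constant factor over Nesterov's method.

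Three matters are not settled here. The dependence on $\chi$ and $\varepsilon$ in (11) is not shown to be optimal. For batches of only $O(n)$ points, an additive gap of about $\log_2\ln N$ remains between Theorems 2 and 4. Finally, the constants have not been optimized, and no computational experiment was carried out.
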